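\documentclass[letter, 10pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\T}{\mathsf{T}}

\title{\LARGE \bf Random Walks with Memory on Undirected Hypergraphs:\\ The Nodes Equilibrate Even When the Memory Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the random walk that remembers its last $m-1$ nodes and extends them to a hyperedge of an undirected $m$-uniform hypergraph. Its unfolded chain can be reducible or extremely slow, and we show that neither prevents fast convergence at the nodes. If the hypergraph is connected through its faces and the walk jumps at rate one, the node distribution is within $m^{3/2}H/\sqrt{\gamma t}$ of the degree distribution, and the squared error has integral at most $2m^2H/\gamma$. Here $\gamma$ is the spectral gap of a memoryless reversible walk on the faces, and $H$ is logarithmic in the smallest stationary mass. Unweighted examples of size polynomial in $m$ show that the exponent $1/2$ is optimal and that the integral bound is tight up to a factor $\log m$. We also determine the worst-case mixing time of the unfolded chain on such hypergraphs, $\exp((2+o(1))\sqrt{m\log m})$, and the exact set of U-eigenvalues over all weighted undirected hypergraphs.
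\end{abstract}

\section{Introduction}

Memory can speed up or slow down diffusion on a network \cite{scholtes,lambiotte}, and group interactions change it as well \cite{carletti}. Cui \emph{et al.} \cite{cui} combined the two in a random walk whose last $m-1$ nodes form the ordered tail of the next hyperedge. They proved convergence when the unfolded chain on ordered histories is primitive, with asymptotic rate given by its second eigenvalue (U-eigenvalue). This leaves open what the hypergraph itself says about convergence. Primitivity can fail on very well connected hypergraphs: in an $m$-partite one, the walker visits the parts in the same cyclic order forever. Moreover, a single hyperedge already unfolds into $m!$ states, whereas one usually observes only the current node.

Three lines of work come closest. \emph{Memoryless walks on faces} are reversible and well understood \cite{km,alov}. \emph{Tight random walks}, which are the walks of \cite{cui} on undirected hypergraphs, mix rapidly under strong density assumptions \cite{jk,jx}. Finally, the walk is a \emph{systematic-scan Gibbs sampler}, so its spectral gap can be compared with that of the random scan \cite{clm,gm}. That random scan still acts on ordered tuples, and the comparison gives nothing when the order is frozen or nearly so.

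In this work we show that \emph{on an undirected hypergraph, the walker's position equilibrates whether or not the order in its memory does}. \textbf{There are three main contributions.}
1. We bound the error at the nodes in terms of the spectral gap $\gamma$ of the memoryless walk on unordered faces, with no assumption on the unfolded chain (Theorem~\ref{thm:main}). On a connected unweighted hypergraph, any fixed accuracy is reached in time polynomial in $m$ and the number of hyperedges.
2. We prove two sharpness results on unweighted hypergraphs of size $m^{O(1)}$. The order in the memory can sustain a constant error until time of order $m^3/\gamma$ (Theorem~\ref{thm:fuel}), and the exponent in our $t^{-1/2}$ bound cannot be improved (Theorem~\ref{thm:half}).
3. We bound the mixing time of the unfolded chain on unweighted hypergraphs through the diameter of a permutation group (Theorem~\ref{thm:unfolded}). We also characterize the Markov chains that these walks can realize, and hence all possible U-eigenvalues (Theorem~\ref{thm:polygon}).

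\textbf{Notation:} Distributions are column vectors, $\|\cdot\|_1$ is the $\ell_1$ norm, and logarithms are natural. Throughout, $m\ge3$, and asymptotic notation refers to $m\to\infty$.

\section{Preliminaries on Hypergraphs and Walks}

\subsection{The Walk with Memory}

An \emph{undirected $m$-uniform hypergraph} consists of $M$ sets $e$ of $m$ nodes each, with weights $w_e>0$ of total $W$. It is \emph{unweighted} if all $w_e=1$. A \emph{face} is a subset of $m-1$ nodes of a hyperedge. For a face or a node $u$, let $w(u)$ be the total weight of the hyperedges containing it. The \emph{incidence graph} joins each hyperedge to its $m$ faces. We call the hypergraph \emph{connected} if this graph is connected. The walks below never leave a component, so the results for connected hypergraphs apply to each component of a general one.

\begin{definition}[Walk with Memory \cite{cui}]
A \emph{history} is an ordering $y=(y_1,\dots,y_{m-1})$ of a face $u$, and $y_{m-1}$ is its \emph{current node}. In one step, the walker selects a hyperedge $e=u\cup\{v\}$ with probability $w_e/w(u)$ and moves to $(y_2,\dots,y_{m-1},v)$.
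\end{definition}

Let $P$ be the column-stochastic matrix of this \emph{unfolded chain}. Its eigenvalues are the \emph{U-eigenvalues}, and $\T=P^\top$ acts on functions. In discrete time, $\Pi_j=P^j\Pi_0$. In continuous time, steps occur at rate one:
\[
\dot\Pi(t)=(P-I)\Pi(t).
\]
This is the continuous-time chain of \cite{cui} with the normalized adjacency tensor as inflow tensor.

\subsection{Cycle Representation}

Let $c$ be a cyclic order of a hyperedge $e$. For $a\in e$, let $a^+$ be its successor, and let $c^a$ be the history that lists $e\setminus\{a\}$ starting from $a^+$. Selecting $e$ moves the walker from $c^a$ to $c^{a^+}$, whose current node is $a$. Hence the transitions split into directed $m$-cycles, one for each pair $(e,c)$.

Choose $e$ with probability $w_e/W$, then $c$ and $a\in e$ uniformly, and put
\begin{equation}\label{eq:cycle}
Y_0=c^a,\qquad Y_1=c^{a^+}.
\end{equation}
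The symbol $\E$ refers to this experiment unless another is specified. Both histories have law $\nu(y)=w(u)/(m!\,W)$, and $Y_0\to Y_1$ is one step of the walk. Thus $\nu$ is stationary. Inner products are taken in $L^2(\nu)$, and we set
\[
H=\log\big(1+1/\textstyle\min_y\nu(y)\big)\ge1 .
\]
In the unweighted case, $H\le\log(1+m!\,M)$.

For a real function $g$ on histories, let $\Var_c(g)$ be the variance of its $m$ values $g(c^a)$, $a\in e$. Define
\[
\mathcal E(g)=\E\big(g(Y_0)-g(Y_1)\big)^2,\qquad
\mathcal D(g)=\E\Var_c(g).
\]
The Laplacian of the $m$-cycle has spectral gap $4\sin^2(\pi/m)\ge16/m^2$, so
\begin{equation}\label{eq:poincare}
\mathcal D(g)\le\frac{m^2}{16}\,\mathcal E(g).
\end{equation}
Diagonalizing the shift on each cycle shows that, for complex $g$ of norm one,
\begin{equation}\label{eq:range}
\langle g,\T g\rangle\in\mathcal P_m:=\operatorname{conv}\{e^{2\pi ij/m}:j\in\mathbb Z_m\}.
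\end{equation}
Estimates of this kind are standard for chains whose flow splits into short cycles \cite{mathieu}.

\subsection{The Memoryless Walk}

For a distribution $\mu$ on histories, let $\bar\mu$ be the law of the underlying face and $x(\mu)$ the law of the current node. Then $x^*:=x(\nu)$ is the degree distribution, $x^*_v=w(v)/(mW)$. We write $x(t)=x(\Pi(t))$ and measure the error by
\[
d(\mu)=\max\big\{\|x(\mu)-x^*\|_1,\ \|\bar\mu-\bar\nu\|_1\big\}.
\]

The \emph{memoryless walk} \cite{km} moves from a face $u$ to a uniform face of a hyperedge $e\supset u$, selected with probability $w_e/w(u)$. It is reversible with respect to $\bar\nu$, and its spectral gap is
\[
\gamma=\min_h\ \mathcal D(h)/\Var_{\bar\nu}(h),
\]
where $h$ ranges over nonconstant functions of the face. For a connected hypergraph, $0<\gamma\le1$.

\section{Convergence of the Walk with Memory}

\subsection{The Node Distribution}

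In general neither the current node nor the face is a Markov process, because the order decides which node is forgotten next. We therefore start with an inequality that holds for every distribution. The use of entropy and convexity below follows the method of \cite{gpv}. Throughout this subsection the hypergraph is connected.

\begin{lemma}[Forgetting the order]\label{lem:forget}
If $\mu$ has density $\rho$ with respect to $\nu$, then $d(\mu)^2\le m^2\mathcal E(\sqrt\rho)/\gamma$.
\end{lemma}

\begin{proof}
Let $\bar\rho(u)$ be the average of $\rho$ over the orderings of $u$, and put $g=\sqrt\rho$ and $\bar g=\sqrt{\bar\rho}$. Fix $e$ and $a,b\in e$. If $c$ is uniform, then $c^a$ and $c^b$ are each uniform orderings of their faces. The triangle inequality in $L^2$ gives
\[
\big(\bar g(e\setminus a)-\bar g(e\setminus b)\big)^2\le\E_c\big(g(c^a)-g(c^b)\big)^2 .
\]
Averaging over $a,b,e$ yields $\mathcal D(\bar g)\le\mathcal D(g)$.

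For a random variable $Z\ge0$ with $\E Z^2=s^2$, Cauchy--Schwarz applied to $|Z-s|\,|Z+s|$ gives
\begin{equation}\label{eq:lecam}
\E|Z^2-s^2|\le2s\sqrt{\Var Z}.
\end{equation}
Taking $Z=\bar g$, we obtain $\|\bar\mu-\bar\nu\|_1\le2\sqrt{\mathcal D(g)/\gamma}$.

Next, let $\psi$ be a function on nodes with $|\psi|\le1$. Let $\psi_e$ be its average on $e$, and let $\rho_c$ be the average of $\rho$ on the cycle of $c$. The mean of $\psi$ under $x(\mu)$ is $\E[\rho(Y_1)\psi(a)]$. By \eqref{eq:lecam} on each cycle, and since $\E\rho_c=1$,
\[
\E|\rho(Y_1)-\rho_c|\le2\,\E\sqrt{\rho_c\Var_c(g)}\le2\sqrt{\mathcal D(g)}.
\]
Moreover,
\[
\E[\rho_c\psi(a)]=\E[\rho_c\psi_e]=\E[\bar\rho(e\setminus a)\psi_e].
\]
This is within $\|\bar\mu-\bar\nu\|_1$ of $\E\psi_e$, the mean of $\psi$ under $x^*$. Hence $d(\mu)\le4\sqrt{\mathcal D(g)/\gamma}$, and \eqref{eq:poincare} completes the proof.
\end{proof}

\begin{lemma}[Almost invariant laws]\label{lem:static}
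Let $\mu'=(\mu+\nu)/2$ have density $\rho'$, and put $\mathcal I=\sum_y(\mu'-P\mu')(y)\log\rho'(y)$. Then
\[
d(\mu)^2\le\frac{4m^2}{\gamma}\,\mathcal I\le\frac{m^2H}{\gamma}\,\|\mu-P\mu\|_1 .
\]
\end{lemma}

\begin{proof}
Since $p\log(p/q)-p+q\ge(\sqrt p-\sqrt q)^2$ and $Y_0,Y_1$ have the same law,
\[
\mathcal I=\E\Big[\rho'(Y_0)\log\frac{\rho'(Y_0)}{\rho'(Y_1)}\Big]\ge\mathcal E(\sqrt{\rho'}).
\]
The first inequality now follows from Lemma~\ref{lem:forget} and $d(\mu)=2d(\mu')$. For the second, $\log\rho'$ takes values in an interval of length $H$, and $\mu'-P\mu'=(\mu-P\mu)/2$ sums to zero.
\end{proof}

The next lemma is a form of Stein's interpolation argument \cite{stein}.

\begin{lemma}[Time regularity]\label{lem:time}
For all $t>0$, $\|\dot\Pi(t)\|_1\le mH/t$.
\end{lemma}

\begin{proof}
The polygon $\mathcal P_m$ has half-angle $\pi/2-\pi/m$ at $1$. By \eqref{eq:range}, $e^{z(\T-I)}$ is therefore a contraction of $L^2(\nu)$ for $|\arg z|\le\pi/m$. For $|\phi|\le1$, consider the entire function
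\[
G(\zeta)=\Pi(0)^\top\exp\big(e^\zeta(\T-I)\big)\phi .
\]
It is bounded by $1$ on the real line and by $e^{H/2}$ for $|\operatorname{Im}\zeta|\le\pi/m$. By the three-lines theorem, it is bounded by $\sqrt e$ for $|\operatorname{Im}\zeta|\le\pi/(mH)$. Cauchy's estimate gives $t\,|\dot\Pi(t)^\top\phi|=|G'(\log t)|\le\sqrt e\,mH/\pi\le mH$.
\end{proof}

\begin{thm}[Convergence at the nodes]\label{thm:main}
Consider a connected, weighted, undirected $m$-uniform hypergraph.
\begin{enumerate}
\item \textbf{Convergence:} For every $\Pi(0)$ and $t>0$,
\begin{equation}\label{eq:main}
d(\Pi(t))\le\frac{m^{3/2}H}{\sqrt{\gamma t}} .
\end{equation}
\item \textbf{Total error:} For every $\Pi(0)$,
\begin{equation}\label{eq:integral}
\int_0^\infty d(\Pi(t))^2\,dt\le\frac{2m^2H}{\gamma}.
\end{equation}
\item \textbf{Discrete time:} For every $\Pi_0$ and integer $t\ge1$,
\[
d\Big(\frac1t\sum_{j=0}^{t-1}\Pi_j\Big)^2\le\frac{2m^2H}{\gamma t}.
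\]
\item \textbf{Converse:} For every $t\ge0$, some initial history has $\|\bar\Pi(t)-\bar\nu\|_1\ge(1-\gamma t)/(1+\gamma t)$.
\end{enumerate}
\end{thm}

\begin{proof}
Statement 1 combines Lemmas~\ref{lem:static} and~\ref{lem:time}. For statement 2, the relative entropy of $(\Pi(t)+\nu)/2$ with respect to $\nu$ is nonnegative, starts at no more than $H/2$, and has derivative $-\mathcal I$. It remains to integrate the first inequality of Lemma~\ref{lem:static}. For statement 3, the average $\mu$ satisfies $\|\mu-P\mu\|_1\le2/t$.

For statement 4, take a function $h$ of the face with mean zero, norm one and $\mathcal D(h)=\gamma$. Let $h_e$ be its average over the faces of $e$. Put $g_t=e^{t(\T-I)}h$ and $q(t)=\langle h,g_t\rangle$. The increments of $g_t$ sum to zero around each cycle, so
\[
\dot q=\E\big[(h(Y_0)-h_e)(g_t(Y_1)-g_t(Y_0))\big].
\]
Thus $\dot q^2\le\gamma\,\mathcal E(g_t)=-\gamma\frac{d}{dt}\|g_t\|^2$. Since $|q|\le\|g_t\|$, Cauchy--Schwarz in time gives $(1-q)^2\le\gamma t(1-q^2)$. Hence $q\ge(1-\gamma t)/(1+\gamma t)$.

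Let $\mathsf S$ average a function over the orderings of each face. Reversing histories conjugates $\T$ to its adjoint and fixes functions of the face. The Markov kernel $\mathsf Se^{t(\T-I)}\mathsf S$ on faces is therefore self-adjoint, and it has a mean-zero eigenfunction with eigenvalue at least $q$. Start from a uniform ordering of a face where this eigenfunction has largest modulus. Then $\|\bar\Pi(t)-\bar\nu\|_1\ge q$, and by convexity the same holds for some fixed ordering.
\end{proof}

\begin{cor}\label{cor:poly}
On a connected unweighted hypergraph,
\[
d(\Pi(t))\le2m^2M\log(1+m!\,M)/\sqrt t .
\]
\end{cor}

\begin{proof}
For a function $h$ of the face,
\begin{equation}\label{eq:resistor}
mM\,\mathcal D(h)=\sum_{u\subset e}(h(u)-h_e)^2 ,
\end{equation}
where the sum runs over the edges of the incidence graph. Any two faces are joined by at most $2M$ such edges. Cauchy--Schwarz gives $1/\gamma\le2mM^2$.
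\end{proof}

\subsection{The Unfolded Chain}

The \emph{frame} of a face $u$ is $u\cup\{*\}$, and the frame of a hyperedge $e$ is $e$. A history is the same thing as a cyclic order of the frame of its face. An incidence $u\subset e$ identifies the two frames by sending $*$ to the node of $e\setminus u$. Composing these identifications along closed paths from a root vertex gives the \emph{holonomy group} $\Gamma\le S_m$, which is Joswig's group of projectivities \cite{joswig}. Let $D_\Gamma$ be the largest diameter of a connected undirected Cayley graph of $\Gamma$, with $D_\Gamma=1$ for the trivial group.

We define the \emph{unfolded mixing time} as the first $t$ at which $\|\Pi(t)-\Pi(\infty)\|_1\le1/2$ for all $\Pi(0)$. The limit $\Pi(\infty)$ may depend on $\Pi(0)$.

\begin{thm}[Unfolded mixing]\label{thm:unfolded}
On a connected unweighted hypergraph, the communicating classes correspond to the orbits of $\Gamma$ on cyclic orders, and
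\begin{equation}\label{eq:unfolded}
\|\Pi(t)-\Pi(\infty)\|_1\le\exp\Big(\frac H2-\frac{t}{2m^4M^2D_\Gamma^2}\Big).
\end{equation}
If $M=m^{O(1)}$, the unfolded mixing time is at most $\exp((2+o(1))\sqrt{m\log m})$.
\end{thm}

\begin{proof}
Identify all frames with that of the root $o$ along a spanning tree of the incidence graph. Each incidence then carries a permutation $s_{ue}$. These permutations generate $\Gamma$ and are trivial on the tree. For an orbit $O$, the histories whose cyclic order lies in $O$ form a closed set, which is a union of the cycles in \eqref{eq:cycle}. Condition $\nu$ on this set, so that \eqref{eq:poincare} still holds.

A function $g$ on this set assigns to each face $u$ a vector $g_u\in L^2(O)$, where $O$ has the uniform measure. Its averages over cycles assign a vector $g_e$ to each hyperedge. Then
\[
\Sigma:=\sum_{u\subset e}\|g_u-s_{ue}g_e\|\le mM\sqrt{\mathcal D(g)}.
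\]
Along the tree, every $g_u$ and $g_e$ is within $\Sigma$ of $g_o$. So $\|g_o-sg_o\|$ is at most $3\Sigma$ for each generator $s$, and at most $3D_\Gamma\Sigma$ for all $s\in\Gamma$. The average of $sg_o$ over $\Gamma$ is a constant function. Therefore
\[
\Var(g)\le16D_\Gamma^2\Sigma^2\le m^4M^2D_\Gamma^2\,\mathcal E(g).
\]
Along $e^{t(\T-I)}$ the variance has derivative $-\mathcal E$. Hence the set is one class, and \eqref{eq:unfolded} follows from $\|\cdot\|_\infty\le e^{H/2}\|\cdot\|_{L^2}$. Finally, Babai and Seress \cite{bs} proved that $D_\Gamma\le\exp((1+o(1))\sqrt{m\log m})$ for every $\Gamma\le S_m$.
\end{proof}

\subsection{Realizable Chains and U-Eigenvalues}

A Markov chain on a finite set $S$ is \emph{realizable} if, for some weighted undirected $m$-uniform hypergraph, a closed set of histories maps onto $S$ so that the image of the walk is that chain from every starting history.

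\begin{thm}[Realization]\label{thm:polygon}
An irreducible chain is realizable if and only if its stationary flow is a nonnegative combination of closed walks of length $m$. The set of all U-eigenvalues of weighted undirected $m$-uniform hypergraphs is exactly the polygon $\mathcal P_m$.
\end{thm}

\begin{proof}
A closed set of histories is a union of the cycles in \eqref{eq:cycle}. Their images give the required decomposition.

Conversely, a decomposition gives a rotation-invariant law $\theta$ on sequences $\xi\in S^{\mathbb Z_m}$ under which $(\xi_i,\xi_{i+1})$ is a stationary transition. Identify $S$ with a cyclic group. Take as nodes the pairs $(i,z)$ with $i\in\mathbb Z_m$ and $z\in S^{\mathbb Z_m\setminus\{i\}}$. Give the set $\{(i,z_i):i\in\mathbb Z_m\}$ the weight $\theta(\xi)$, where
\[
\xi_j=\sum_{i\ne j}z_i(j),
\]
and discard the sets of weight zero. The histories that list their nodes in the order $i+1,\dots,i-1$, for some $i$, form a closed set. Such a history determines $\xi_i$, which we take as its image. The choices of the missing $z_i$ correspond bijectively to the values of $(\xi_j)_{j\ne i}$. Hence the selected hyperedge has $\xi\sim\theta(\cdot\mid\xi_i)$, and the next history has image $\xi_{i+1}$. This realizes the chain.

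By \eqref{eq:range}, all U-eigenvalues lie in $\mathcal P_m$. The random walk on $\mathbb Z_m$ with any step law $p$ has a flow of the required form and the eigenvalue $\sum_jp_je^{2\pi ij/m}$. The construction did not use irreducibility, and eigenfunctions lift to the closed set. So every point of $\mathcal P_m$ occurs.
\end{proof}

\begin{remark}
A related region arises for products of arbitrary orthogonal projections \cite{forgetting}. Theorem~\ref{thm:polygon} shows that the full symmetry of an undirected hypergraph imposes no restriction on realizable chains beyond the cycle structure.
\end{remark}

\section{Sharpness of the Bounds}

\subsection{Hypergraphs as Circuits}

All hypergraphs in this section are unweighted. For a function $F$ on histories and a history $y$ with face $u$, let $y_e$ be the result of selecting $e\supset u$. We call $F(y)-F(y_e)$ the \emph{current} from $y$ into $e$. The currents from $y$ sum to $w(u)(F-\T F)(y)$, and $F$ is \emph{harmonic} at $y$ if this sum vanishes.

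Fix a set of $m$ \emph{slots}. A \emph{terminal} is a face on new nodes, and a \emph{hub} is a hyperedge on new nodes. The frame of each is identified with the slots. A face of a hub is named by its missing slot. A \emph{pendant} at a terminal is a hyperedge consisting of the terminal and one new node.

A \emph{wire} between disjoint faces $u,v$ is a chain of $2m-1$ hyperedges, built as follows. Start with $u$ and one new node in the remaining slot. Replace the nodes of $u$ one at a time by new nodes in the same slots. Then insert the nodes of $v$ one at a time, each replacing the node in its own slot. The last replacement of the first stage and the first of the second use different slots. In a wire with \emph{twist} $s\in S_m$, the node of $v$ with slot $s\xi$ is inserted in slot $\xi$ instead. Such a wire carries a cyclic order $c$ of the slots at $u$ to $sc$ at $v$.

A \emph{cable} consists of $2m-1$ parallel wires with the same twist. Because all added nodes are new, the only shared faces are the ends of wires and the intersections of consecutive hyperedges in a wire. A \emph{circulator} is a hub with three of its faces cabled to terminals.

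\begin{lemma}[Circuit rules]\label{lem:circuit}
Suppose that $F$ is harmonic in the interior of the element considered.
\begin{enumerate}
\item If $y,y'$ are corresponding histories at the ends of a cable, the current from $y$ into it is $F(y)-F(y')$.
\item Fix a cyclic order at the hub of a circulator, and number its three cabled faces by $j\in\mathbb Z_3$ in that order. If $F_j$ are the values at the corresponding terminal histories, the current from the $j$th into the circulator is $(3F_j-2F_{j+1}-F_{j-1})/7$.
\end{enumerate}
\end{lemma}

\begin{proof}
At a face lying in only one hyperedge, a harmonic function copies its next value. So the current from a shared face into a hyperedge is the difference of $F$ between that face and the next shared face on the cycle. Each hyperedge of a wire thus acts as a unit resistor, which proves statement 1.

For statement 2, let $U_j$ be the values at the three faces of the hub, and let $(CU)_j=U_{j+1}$. The vector of currents equals both $F-U$ and $(I-C)U$. As $C^3=I$, it is $(I-C)(2I-C)^{-1}F=(3I-2C-C^2)F/7$.
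\end{proof}

\subsection{The Order as a Fuel}

When $M=m^{O(1)}$, we have $H=O(m\log m)$, and this size is due to the $m!$ orderings. One might hope to replace $H$ by $\log M$ in \eqref{eq:integral}. This is impossible, because the order can store a number of bits proportional to $m$, and randomizing them can drive a pump. The mechanism resembles the information ratchet of \cite{mj}.

\begin{thm}[Cubic slowdown]\label{thm:fuel}
There is a constant $\kappa>0$ such that, for all large $m$, some connected unweighted hypergraph with $M=m^{O(1)}$ has an initial history and a time $T\ge\kappa m^3/\gamma$ with
\[
\|x(t)-x^*\|_1\ge1/10\qquad\text{for all }t\in[T/2,T].
\]
Hence \eqref{eq:integral} is tight up to a factor $O(\log m)$.
\end{thm}

\begin{proof}
\emph{Construction.} Let $k=\lfloor(m-1)/6\rfloor$. Fix a cyclic order $c_0$ in which $6k+1$ of the slots appear as
\begin{gather*}
\circ,\ \alpha_1,\beta_1,\dots,\alpha_k,\beta_k,\ l_1,\dots,l_k,\\
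f_1,\dots,f_k,\ r_1,\dots,r_k,\ g_k,\dots,g_1 .
\end{gather*}
Let $s_i$ be the transposition $(\alpha_i\,\beta_i)$. Take two terminals $L,R$, and join them by elements of two kinds.

For $i=1,\dots,k$, \emph{pump} $i$ is a circulator. Its face $\circ$ is cabled to $L$, its face $\alpha_i$ to $R$, and its face $\beta_i$ to $R$ with twist $s_i$.

A \emph{link} is a hub whose faces $l_j$ are cabled to $L$ and whose faces $r_j$ are cabled to $R$. For each $j$, its faces $f_j$ and $g_j$ are both cabled to one new terminal. We use $\lfloor k(k-1)/700\rfloor$ links.

So far there are $K=O(m^6)$ incidences. Add pendants at $L$ and $R$ until $w(L)=w(R)=B:=m^{30}$.

\emph{The memoryless gap.} Regard each incidence as a unit resistor. A cable has resistance $2$, so a link has resistance at most $6/k$ between $L$ and $R$. All links together have resistance $O(m^{-3})$. By \eqref{eq:resistor} and $M\le3B$,
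\[
(h(L)-h(R))^2=O(B/m^2)\,\mathcal D(h).
\]
Bound $\Var(h)$ by the average of $(h(u)-h(L))^2$ over all incidences $u\subset e$. The pendants contribute at most $3(m+1)\mathcal D(h)+3(h(L)-h(R))^2$. The other $K$ incidences, all within distance $K$ of $L$, contribute at most $K^2\mathcal D(h)$. Thus $1/\gamma=O(B/m^2)$.

\emph{The chain of returns.} Start at $L$ with order $c_0$, and record the successive visits to $L$ or $R$. The orders that occur are $\prod_is_i^{b_i}c_0$ with $b\in\{0,1\}^k$, so we obtain a Markov chain on $\{L,R\}\times\{0,1\}^k$. Call $B$ times a transition probability a \emph{rate}. Applying Lemma~\ref{lem:circuit} to harmonic extensions of indicators shows that a circulator contributes rate $2/7$ forward and $1/7$ backward.

Whatever the value of $b_i$ at its hub, pump $i$ circulates
\[
L\ \to\ (R,b_i=0)\ \to\ (R,b_i=1)\ \to\ L
\]
and changes no other bit. A state at $L$ meets this pump through one cable, and a state at $R$ through two. So the pump contributes rate $3/7$ from $L$ to $R$, and rate $(2+2b_i)/7$ from $R$ to $L$. It changes $b_i$ at rate less than $1$.

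A link preserves $b$. Let $F$ be harmonic inside it, with $F=0$ at $L$ and $F=1$ at $R$. The through current $\lambda=\sum_jF(l_j)$ is the rate that the link contributes in either direction. For $j<k$, sum the currents over the arc of the hub from $g_j$ through $l_1,\dots,l_k$ to $f_j$. This gives $\lambda=F(f_{j+1})-F(g_j)$. Harmonicity at $f_j$ reads
\[
F(f_{j+1})-F(f_j)=\tfrac12\big(F(f_j)-F(g_j)\big),
\]
so the left side equals $\lambda/3$. Hence $\lambda\le3/(k-1)$, and all links together contribute rate at most $3k/700$.

Let $p_j$ be the probability that the $j$th return is at $R$. For $j\le B/100$, the mean of $\sum_ib_i$ is at most $jk/B\le k/100$. Therefore
\[
p_{j+1}-p_j\ge\frac{k}{7B}\big(3(1-p_j)-2.03\,p_j-0.02\big).
\]
Since $2.98/5.03>0.59$, we get $p_j\ge0.58$ for $B/500\le j\le B/100$ when $m$ is large.

\emph{Real time.} An excursion through a pendant has exactly $m$ steps. At each return, another kind of excursion starts with probability at most $K/B$. It stays in a set of histories that contains at most one ordering of each face. The stationary mass of that set is at most $K$ times the stationary flow on the entering transition, so the mean duration of the excursion is at most $K+1$.

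Consequently, for $j\le B$ the $j$th return time differs from $mj$ by $O(\sqrt{mB}+K^2)$ in mean. Put $T=mB/200$, let $t\in[T/2,T]$, and set $j=\lfloor t/m\rfloor$. With probability $1-o(1)$, time $t$ falls between the returns numbered $j\pm B^{2/3}$, and all excursions between those returns use pendants. So the current node belongs to a pendant at $R$ with probability at least $0.58-o(1)$. These nodes have mass $1/2+o(1)$ under $x^*$. This proves the error bound, and $1/\gamma=O(B/m^2)$ gives $T\ge\kappa m^3/\gamma$.
\end{proof}

\begin{remark}
On this hypergraph the memoryless walk mixes in time $O(\gamma^{-1}\log m)$. Memory therefore delays convergence at the nodes by a factor of order at least $m^3/\log m$.
\end{remark}

\subsection{The Exponent One Half}

Every finite chain in continuous time eventually converges exponentially. The next theorem shows that the power law \eqref{eq:main} can nevertheless be attained as late as Theorem~\ref{thm:unfolded} permits. We store a counter in the order and read it with a cascade of gyrators, in the sense of circuit theory \cite{tellegen}.

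\begin{thm}[Optimal exponent]\label{thm:half}
For all large $m$, there are a connected unweighted hypergraph with $M\le m^3$, an initial history, and a time $t=\exp((2+o(1))\sqrt{m\log m})$ such that
\[
\|x(t)-x^*\|_1=t^{-1/2+o(1)}.
\]
Its unfolded mixing time is $\exp((2+o(1))\sqrt{m\log m})$. In particular, no bound $(mM)^{O(1)}t^{-\eta}$ with fixed $\eta>1/2$ can replace Corollary~\ref{cor:poly}.
\end{thm}

\begin{proof}
\emph{The counter.} Let $p_1,\dots,p_r$ be the first odd primes, with $r$ maximal subject to $\sum_ip_i\le m-2$, and put $\ell=\prod_ip_i$. By the prime number theorem,
\[
\log\ell=(1+o(1))\sqrt{m\log m},\qquad r=o(\log\ell).
\]
Name some of the slots $\circ$, $\bullet$, and $(i,j)$ for $i\le r$ and $j\in\mathbb Z_{p_i}$. Let $\alpha_i$ be the inverse of $\ell/p_i$ modulo $p_i$. Let $s$ map $(i,j)$ to $(i,j-\alpha_i)$ and fix the other slots. Choose a cyclic order $c_0$ in which $(i,j)$ lies on the arc from $\circ$ to $\bullet$ exactly when $0\le j<p_i/2$.

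For $z\in\mathbb Z_\ell$, put $\sigma_i(z)=1$ if $\circ,(i,0),\bullet$ occur in this order in $s^zc_0$, and $\sigma_i(z)=-1$ otherwise. Thus $\sigma_i(z)=1$ exactly when $(\alpha_iz\bmod p_i)<p_i/2$. Let $\chi=\prod_i\sigma_i$. We have $\sum_i\alpha_i/p_i\equiv1/\ell\pmod1$. The Chinese remainder theorem and a geometric sum for each prime give
\begin{equation}\label{eq:fourier}
\Big|\frac1\ell\sum_z\chi(z)\zeta^z\Big|
=\prod_i\frac{1}{p_i\sin(\pi/2p_i)}\ge\Big(\frac2\pi\Big)^r,
\end{equation}
where $\zeta=\exp(2\pi\sqrt{-1}/\ell)$.

\emph{The circuit.} Take terminals $a_0,b_0,\dots,a_r,b_r$. Stage $i$ consists of two circulators, each using the faces $\circ,(i,0),\bullet$. In the first, these are cabled to $a_{i-1},a_i,b_{i-1}$ respectively. In the second, they are cabled to $b_{i-1},b_i,a_{i-1}$. Add a cable with twist $s$ from $b_0$ to $a_0$, and pendants $a_r\cup\{v_+\}$ and $b_r\cup\{v_-\}$. Since $r\le\sqrt m$, we have $M=O(rm^2)\le m^3$.

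For each initial history $y$, define
\[
F(y)=\int_0^\infty\big(x_{v_+}(t)-x_{v_-}(t)\big)\,dt .
\]
The integrand tends to zero by Theorem~\ref{thm:main}, and does so exponentially because the chain is finite. The function $F-\T F$ equals $\pm1$ where the current node is $v_\pm$, and vanishes elsewhere. So the current from $a_r$ into its pendant is $-1$, the current from $b_r$ into its pendant is $+1$, and Lemma~\ref{lem:circuit} applies to all other elements.

Write $F(u,z)$ for the value at terminal $u$ with order $s^zc_0$. For fixed $z$, the currents into the circulators and pendants sum to zero. Hence the current through the twisted cable,
\[
J=F(b_0,z)-F(a_0,z+1),
\]
does not depend on $z$. Put $\delta_i=F(a_i,z)-F(b_i,z)$, and subtract the current balance at $b_i$ from that at $a_i$. By Lemma~\ref{lem:circuit}, stage $i$ contributes $(9\delta_{i-1}-\sigma_i\delta_i)/7$ at level $i-1$, and $(\sigma_i\delta_{i-1}+3\delta_i)/7$ at level $i$. Therefore
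\begin{align*}
9\delta_0-\sigma_1\delta_1&=14J,\\
\sigma_i\delta_{i-1}+12\delta_i-\sigma_{i+1}\delta_{i+1}&=0\qquad(0<i<r),\\
\sigma_r\delta_{r-1}+3\delta_r&=14 .
\end{align*}
In the variables $\sigma_1\cdots\sigma_i\delta_i$, the right side becomes $14(J,0,\dots,0,\chi(z))^\top$. The matrix becomes a fixed tridiagonal matrix $A$ with diagonal $(9,12,\dots,12,3)$, superdiagonal $-1$ and subdiagonal $1$. Its determinant is positive, and at most $13^{r+1}$ by Hadamard's inequality. The upper right entry of $A^{-1}$ is $1/\det A$. It follows that
\[
F(a_0,z)-F(a_0,z+1)=\delta_0+J=\text{const}+\frac{14\,\chi(z)}{\det A}.
\]
Multiply by $\zeta^z$ and average over $z$. Using \eqref{eq:fourier} and $|1-\zeta|\le2\pi/\ell$, we obtain
\[
\max|F|\ge Q:=\frac{\ell}{2\pi\,21^r}=\ell^{1-o(1)}.
\]

\emph{Locating the time.} Some initial history thus has $\int_0^\infty\|x(t)-x^*\|_1\,dt\ge Q$. By Corollary~\ref{cor:poly}, the integral up to a suitable $t_0=Q^2/m^{O(1)}=\ell^{2-o(1)}$ is at most $Q/4$. By Theorem~\ref{thm:unfolded}, the integral beyond a suitable $t_1=\ell^{2+o(1)}$ is also at most $Q/4$. Hence at some $t\in[t_0,t_1]$ the error is at least $Q/(2t_1)=t^{-1/2-o(1)}$. Corollary~\ref{cor:poly} gives the matching upper bound.

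Finally, after $j$ unfolded mixing times the error is at most $2^{-j}$. So the unfolded mixing time is at least $t/O(\log\ell)$, which matches Theorem~\ref{thm:unfolded}.
\end{proof}

\section{Application: Sampling in a Fixed Order}

Theorem~\ref{thm:main} turns every lower bound on $\gamma$ into a guarantee for the walk with memory. The law of the selected hyperedge depends only on $\bar\Pi$, so its distance from $(w_e/W)_e$ is also at most $d(\Pi)$. For the bases of a matroid of rank $m$, Anari \emph{et al.} \cite{alov} proved that $\gamma\ge1/m$. Since $m!\,M\le n^m$ on $n$ nodes, we obtain the following.

\begin{cor}
Let the hyperedges be the bases of a matroid of rank $m$ on $n$ elements, with unit weights. From any initial history, the exchange walk that always discards its oldest element satisfies
\[
d(\Pi(t))\le m^2(1+m\log n)/\sqrt t .
\]
\end{cor}

\begin{remark}
On ordered hyperedges, $m$ steps of the walk form one systematic Gibbs sweep for an exchangeable distribution on tuples of distinct values. Such a sampler may never be able to permute its coordinates. Statement 3 of Theorem~\ref{thm:main} bounds the bias of time averages of symmetric observables regardless, using only the gap of the random scan on unordered states.
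\end{remark}

\section{Conclusion}

On a connected undirected hypergraph, the position of a walker with memory converges on the time scale of the memoryless walk on faces, up to factors polynomial in $m$ and $H$. The order in the memory is governed by a permutation group and can relax superpolynomially more slowly. We have shown that the exponent in \eqref{eq:main} is optimal and that \eqref{eq:integral} is tight up to a factor $\log m$. We have not determined the best prefactor in \eqref{eq:main}, or the best power of $m$ for matroids. Directed and non-uniform hypergraphs, for which the representation \eqref{eq:cycle} is not available in general, also remain open.

\end{document}
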